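\documentclass[draftcls,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}\def\bF{\mathbf{F}}
\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bL{\mathbf{L}}\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}\def\bR{\mathbf{R}}\def\bW{\mathbf{W}}\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}\def\bu{\mathbf{u}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}

\begin{document}
\title{\LARGE Higher Dimensional Consensus: The Communication Needed to Learn an Arbitrary Linear Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In higher dimensional consensus (HDC), the sensors of a network iterate linearly to reach a prescribed linear function of the anchors' states. We determine how much communication this takes when the function is arbitrary. Messages are noiseless real vectors, kept separate from the estimates, and the weights are unrestricted in size. The length of a message is its width. On every directed network in which each anchor can reach each sensor, a rank test yields an integer $r_0$. Almost no map can be learned with width below $r_0$. Every map can be learned exactly with width $2r_0$, at any prescribed geometric rate, from random weights and one linear system. The same factor of two holds for the number of rounds of scalar algorithms with local memory.

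In the worst case over the map, the tradeoff between communication and accuracy is nearly a step. In any norm, on $N$ nodes, a width that beats the zero estimate by a fixed factor needs only an $O(\log^2N)$-fold increase to give zero error. For undirected point-to-point networks, we express the optimal width, within a factor $O(\log^3N)$, by the cut-set bound and a partition bound that is quadratic in the cut sizes. If degrees are bounded and every node is both anchor and sensor, the same expression gives the number of rounds within polylogarithmic factors. On expanders it is of order $\sqrt N$, although the cut-set bound is constant.
\end{abstract}

\section{Introduction}\label{intro}
This paper determines the communication that a network needs in order to compute an arbitrary linear map of its data. The question comes from the \emph{higher dimensional consensus} (HDC) framework of Khan, Kar, and Moura \cite{KKM}. There, $K$ anchors hold fixed states $\bu$, and $M$ sensors iterate over a sparse graph with the aim of converging to $\bW\bu$ for a given matrix $\bW$. Sparsity may make this impossible. For that reason, \cite{KKM} minimizes an upper bound on the error and trades it against the speed of convergence. It does not say what resources make $\bW$ attainable, or how far a tractable design is from the best one.

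Later work gives sufficient conditions. With enough rounds and memory, a node can recover all the data \cite{SH}. Time-varying rules in continuous time realize every map of positive determinant \cite{CE}. Graph filters fit $\bW$ within structured families \cite{SMR,CIL}. Kar, P\"uschel, and Moura \cite{KPM} obtain almost every complex $N\times N$ matrix in $N$ memoryless iterations on a Hamiltonian digraph. They leave open how to find the weights efficiently and how the number of iterations depends on the graph. Our aim is a design that is provably near-optimal on each given network.

We let every message carry $r$ real numbers, and call $r$ the \emph{width}. A sensor forms its estimate from the messages it hears. The iteration of \cite{KKM} is a special case of width one. We also treat algorithms that send scalars for $T$ rounds and have local memory. Throughout, links are noiseless and the weights may be of any size. There are two questions.

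\textbf{Analysis: Forward Problem} Which maps can a given width produce? We bound the dimension and the covering numbers of this set. On undirected point-to-point networks we obtain a necessary condition that sums, over a partition of the nodes, terms quadratic in the cut sizes. It holds against all linear algorithms, including those that use coding and feedback, and it can exceed the cut-set bound by a factor of order $\sqrt N$.

\textbf{Learning: Inverse Problem} What is the least width $r^*$ that suffices for every $\bW$, and how are the weights found? Assuming that every anchor can reach every sensor, we prove the following.
\begin{enumerate}
\item On every directed network, a randomized polynomial-time design learns every $\bW$ exactly, at any prescribed geometric rate. For almost every $\bW$, its width is at most twice the least width that can realize that $\bW$ (Theorem~\ref{exact}).
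\item In any norm, the worst-case relative error stays near one until the width is within $O(\log^2N)$ of $r^*$ (Theorem~\ref{step}). For Gaussian $\bW$, least squares comes within $\eta$ of the optimal normalized mean-square error, using $O(\eta^{-1}\log N)$ times the width (Theorem~\ref{avg}).
\item On undirected point-to-point networks, the cut-set and partition bounds together determine $r^*$ within $O(\log^3N)$ (Theorem~\ref{law}).
\end{enumerate}
The first two results also hold for the number of rounds. So does the third, within $O(\log^4N)$, when degrees are bounded and every node is both anchor and sensor.

The design realizes the \emph{derivative} of the network's input-output map on two copies of the network. This doubled network and the Jacobian rank test were used by Legat and Hendrickx \cite{LH} to study identifiability. A Jacobian also underlies \cite{KPM}, and generic weights are standard in network coding \cite{KM}. The factor two is analogous to the bound of Blekherman and Teitler \cite{BT} on maximal versus generic rank. Our covering estimate uses Warren's method \cite{Warren}.

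Cuts alone settle the computation of one linear function at one receiver \cite{AFKZ}. The closest precursor of our partition bound is due to Hu, Koutris, and Blanas \cite{HKB}. They match a cut bound and a counting bound by packing squares, for the Cartesian product of two sets of equal size on a tree network. Their counting bound requires data items to meet uncoded at a node, and their outputs may appear anywhere. We adapt the packing idea to unequal sizes and prescribed receivers, and we pass from trees to general graphs by R\"acke's decomposition \cite{Racke,HHR}.

\subsection{Organization of the Paper}
Section~\ref{prelim} fixes notation and collects routing results, and Section~\ref{form} states the problem. Section~\ref{fwd} treats the forward problem. The inverse problem occupies Section~\ref{inv} (exact learning), Section~\ref{front} (approximate learning), and Section~\ref{undir} (undirected networks). Section~\ref{conc} concludes. The Appendix proves the covering estimate.

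\section{Preliminaries}\label{prelim}
The constants in $O(\cdot)$ are absolute unless stated otherwise. We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Networks}
A \emph{network} has a set $V$ of $N\geq2$ nodes and $1\le E\leq N^2$ \emph{channels}. Each channel has one transmitting node and a set of receiving nodes. There are $K\leq N$ anchor states, each available at a specified set of nodes, and $M\leq N$ of the nodes are sensors. The network is \emph{connected} if every anchor state can reach every sensor along a chain of channels.

A directed graph defines a \emph{broadcast} network, in which each node has one channel, received by itself and its out-neighbors. This is the setting of \cite{KKM}.

A connected undirected graph defines an \emph{undirected point-to-point} network. Each edge gives two channels, one in each direction, each with a single receiver. Each node also has a private channel to itself. The anchors are $K$ distinct nodes, which may also be sensors, and each anchor state is available only at its own node. For $S\subseteq V$, we let $a(S)$ and $b(S)$ be the numbers of anchors and sensors in $S$, and $\partial(S)$ the number of edges between $S$ and $V\setminus S$.

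\subsection{Routing in Undirected Graphs}
The following lemma combines known results. It is used only in Section~\ref{undir}.
\begin{lem}\label{route}
For every connected undirected graph, there is a tree $\mathcal T$ with leaf set $V$ that has the following property. Each edge of $\mathcal T$ splits the leaves into two sets $S$ and $V\setminus S$. Let $\lambda\geq1$, and consider a list of node pairs of which each such split separates at most $\lambda\partial(S)$.
\begin{enumerate}
\item[(i)] The pairs can be joined by paths in the graph so that each edge lies on $O(\lambda\log^3N)$ paths.
\item[(ii)] Suppose also that the maximum degree is $\Delta$ and that $\lambda\partial(S)\geq\min(|S|,N-|S|)$ for all $S\subseteq V$. Then one number can be delivered for each pair in $O(\Delta\lambda\log^3N)$ rounds in total, with one number per edge per round.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
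The tree of Harrelson, Hildrum, and Rao \cite{HHR} guarantees a fractional routing of congestion $O(\lambda\log^2N\log\log N)$. Choose one path for each pair independently from this routing. By the Chernoff bound, this costs a constant factor and an additive $O(\log N)$ \cite{RT}. This gives (i).

Under the hypotheses of (ii), the shortening lemma and the flow-number bound of Kolman and Scheideler \cite{KS} replace any fractional routing by one with at most twice the congestion and with paths of length $O(\Delta\lambda\log N)$. Round it as before. Packets on given simple paths can be scheduled in time of the order of the congestion plus the longest path length \cite{LMR}.
\end{IEEEproof}

\section{Problem Formulation}\label{form}
Let $\bu\in\R^K$ collect the anchor states.\footnote{As in \cite{KKM}, vector states are handled by running the same algorithm on each component. We do not consider coding across components.} An HDC of \emph{width} $r$ sends $r$ numbers on every channel at every iteration. With $\bx(t)\in\R^{rE}$ the messages and $\by(t)\in\R^M$ the estimates, it is
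\begin{equation}\label{hdc}
\begin{bmatrix}\bx(t+1)\\ \by(t)\end{bmatrix}=\bF\begin{bmatrix}\bx(t)\\ \bu\end{bmatrix},\qquad
\bF=\begin{bmatrix}\bP&\bB\\ \bC&\bD\end{bmatrix}.
\end{equation}
Each row of $\bF$ belongs to a node, namely the transmitter of that message or the sensor forming that estimate. An entry of the row may be nonzero only if this node has access to the signal indexing its column. The matrices obeying this constraint form a linear space $\mathcal F_r$. The iteration of \cite{KKM} has $r=1$, $\bC=\bI$, and $\bD=\mathbf 0$.

If $\rho(\bP)<1$, then from every initial condition $\by(t)$ converges to $\bH(\bF)\bu$, at geometric rate $\rho(\bP)$ or faster, where
\begin{equation}
\bH(\bF)=\bD+\bC(\bI-\bP)^{-1}\bB .
\end{equation}
The set of maps that can be learned with width $r$ is
\begin{equation}
\mathcal W_r=\{\bH(\bF)\mid \bF\in\mathcal F_r,\ \rho(\bP)<1\}.
\end{equation}
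Scaling $\bC$ and $\bD$ shows that $\mathcal W_r$ is closed under multiplication by real numbers.

In a \emph{$T$-round algorithm}, each channel carries one number per round. This number is any linear function of the anchor states available at the transmitter and of all that the transmitter received in earlier rounds. After round $T$, each sensor outputs a linear function of what it knows.

\begin{center}
\begin{tabular}{|p{6in}|}\hline
\emph{Learning Problem:} Given a network, find the least width $r^*$ for which $\mathcal W_{r^*}=\R^{M\times K}$, and the least number of rounds $T^*$ in which every $\bW\in\R^{M\times K}$ can be computed. Construct the weights, and determine the error that remains with less communication.\\ \hline
\end{tabular}
\end{center}

On a connected network $r^*\leq K$, since each anchor state can be flooded on a coordinate of its own. Flooding the states one after another gives $T^*\leq KN$.

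\section{Forward Problem: The Set of Learnable Maps}\label{fwd}
We measure $\mathcal W_r$ by its dimension, by its covering numbers, and in terms of the graph.

\subsection{Dimension}
Let $\bQ=(\bI-\bP)^{-1}$. Since $\mathrm{d}\bQ=\bQ\,(\mathrm{d}\bP)\,\bQ$, the derivative of $\bH$ at $\bF$ in the direction $\bZ\in\mathcal F_r$ is
\begin{equation}\label{jac}
J_{\bF}(\bZ)=\bL\bZ\bR,\qquad \bL=\begin{bmatrix}\bC\bQ&\bI_M\end{bmatrix},\qquad
\bR=\begin{bmatrix}\bQ\bB\\ \bI_K\end{bmatrix}.
\end{equation}

\begin{definition}[Generic rank and threshold]
For a linear map $\pi$ on $\R^{M\times K}$, let $d_r(\pi)$ be the largest rank of $\pi\circ J_{\bF}$ over all $\bF\in\mathcal F_r$ with $\bI-\bP$ invertible. Write $d_r$ when $\pi$ is the identity. The \emph{threshold} $r_0$ is the least $r\geq1$ with $d_r=KM$.
\end{definition}

The minors of $\pi\circ J_{\bF}$ are rational functions of $\bF$. The largest rank is therefore attained at almost every $\bF$, and in particular at points where $\bP$ is as small as we wish.

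\begin{lem}\label{dim}
If $d_r<KM$, then the closure of $\mathcal W_r$ has Lebesgue measure zero. In particular, $r_0\leq r^*$.
\end{lem}
\begin{IEEEproof}
The $KM$ entries of $\bH$ are rational functions whose Jacobian has rank less than $KM$. By the Jacobian criterion they are algebraically dependent. Thus $\mathcal W_r$ lies in the zero set of a nonzero polynomial.
\end{IEEEproof}

\subsection{Covering Numbers}
A set of small dimension could still pass close to every matrix. The next lemma, proved in the Appendix, limits this. It needs no bound on the weights, and it applies to every projection of $\mathcal W_r$.
\begin{lem}\label{cover}
Let $\pi:\R^{M\times K}\to\R^q$ be linear and let $0<\sigma\leq\beta$. Let $Y\subseteq\pi(\mathcal W_r)\cap[-\beta,\beta]^q$ be $\sigma$-separated, that is, let distinct points of $Y$ have $\ell_\infty$ distance at least $\sigma$. Then
\begin{equation}
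|Y|\leq\bigl(110\,(rE+1)\,q\beta/\sigma\bigr)^{2d_r(\pi)}.
\end{equation}
\end{lem}

\subsection{Cuts and Partitions}
\begin{definition}[Partition width]\label{phi}
For an undirected point-to-point network, $\Phi$ is the least integer $r\geq1$ such that
\begin{equation}\label{cut}
r\partial(S)\geq\min\{a(S),\,b(V\setminus S)\}
\end{equation}
for every $S\subseteq V$, and
\begin{equation}\label{part}
\sum_{S\in\mathcal P}\min\{K,\,a(S)+r\partial(S)\}\cdot\min\{M,\,b(S)+r\partial(S)\}\geq KM
\end{equation}
for every partition $\mathcal P$ of $V$.
\end{definition}

\begin{lem}\label{nec}
On every undirected point-to-point network, $\Phi\leq r_0$.
\end{lem}
\begin{IEEEproof}
Let $r=r_0$. Choose $\bF$ with $J_{\bF}$ onto and $\|\bP\|_\infty<1$, so that every principal submatrix of $\bI-\bP$ is invertible. Fix $S\subseteq V$. Let $\mathrm{int}$, $\mathrm{in}$, and $\mathrm{out}$ index the messages that stay inside $S$, enter $S$, and leave $S$. The limiting messages $\bx=\bQ\bB\bu$ satisfy
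\begin{equation}\label{elim}
(\bI-\bP_{\mathrm{int},\mathrm{int}})\bx_{\mathrm{int}}=\bP_{\mathrm{int},\mathrm{in}}\bx_{\mathrm{in}}+\bB_{\mathrm{int}}\bu,
\end{equation}
and the last term involves only anchors in $S$. Hence the rows of $\bR$ indexed by signals accessible in $S$ span a space of dimension at most $\min\{K,a(S)+r\partial(S)\}$.

Likewise, $\mathbf G=\bC\bQ$ satisfies $\mathbf G=\mathbf G\bP+\bC$. Taking the columns indexed by $\mathrm{int}$,
\begin{equation}
\mathbf G_{\mathrm{int}}(\bI-\bP_{\mathrm{int},\mathrm{int}})=\mathbf G_{\mathrm{out}}\bP_{\mathrm{out},\mathrm{int}}+\bC_{\mathrm{int}},
\end{equation}
and the columns of $\bC_{\mathrm{int}}$ are supported on the sensors in $S$. Hence the columns of $\bL$ indexed by rows that belong to $S$ span a space of dimension at most $\min\{M,b(S)+r\partial(S)\}$.

Given a partition, write $\bZ=\sum_S\bZ_S$, where $\bZ_S$ keeps the rows that belong to $S$. The matrices $\bL\bZ_S\bR$ lie in the tensor product of the two spaces just found. Since $J_{\bF}$ is onto, \eqref{part} follows.

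Finally, apply \eqref{elim} to $V\setminus S$. It shows that the block of $\bH(\bF)$ from the anchors in $S$ to the sensors outside $S$ has rank at most $r\partial(S)$. This holds in a neighborhood of $\bF$, whose image under $\bH$ contains an open set because $J_{\bF}$ is onto. In an open set the block has full rank somewhere, which gives \eqref{cut}.
\end{IEEEproof}

Condition \eqref{cut} says that the data can be moved. Condition \eqref{part} says that the network can express $KM$ independent coefficients. However many weights a region holds, it acts as one matrix from its inputs to its outputs.

\section{Inverse Problem: Exact Learning}\label{inv}
The equation $\bH(\bF)=\bW$ is non-linear in the weights. We replace it by a linear equation at the price of doubling the width.

\subsection{Realizing the Derivative}
For $\bF_1,\ldots,\bF_j\in\mathcal F_r$, define
\begin{equation}\label{Vj}
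\mathcal V_j=\operatorname{range}J_{\bF_1}+\cdots+\operatorname{range}J_{\bF_j},\qquad\mathcal V_0=\{\mathbf 0\}.
\end{equation}
\begin{lem}\label{double}
If $\rho(\bP_i)\leq\ve<1$ for all $i$, then every matrix in $\mathcal V_j$ is learned by an HDC of width $2jr$ and spectral radius at most $\ve$.
\end{lem}
\begin{IEEEproof}
Running $j$ algorithms side by side and adding their estimates reduces the claim to $j=1$. Split $\bZ\in\mathcal F_r$ into blocks $\bZ_P,\bZ_B,\bZ_C,\bZ_D$ as in \eqref{hdc}, and run
\begin{equation}\label{two}
\begin{aligned}
\bx'(t+1)&=\bP\bx'(t)+\bB\bu,\\
\bx''(t+1)&=\bP\bx''(t)+\bZ_P\bx'(t)+\bZ_B\bu,\\
\by(t)&=\bC\bx''(t)+\bZ_C\bx'(t)+\bZ_D\bu.
\end{aligned}
\end{equation}
This respects the network and has width $2r$. Its iteration matrix is block triangular with both diagonal blocks equal to $\bP$. Its limiting map is $\bC\bQ(\bZ_P\bQ\bB+\bZ_B)+\bZ_C\bQ\bB+\bZ_D=J_{\bF}(\bZ)$.
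\end{IEEEproof}

In \eqref{two}, the first copy spreads mixtures of the anchor states, and the second collects contributions for the sensors. Only the local coupling $\bZ$ between the copies will depend on $\bW$.

\subsection{Solution to the Learning Problem}
\begin{theorem}\label{exact}
On every connected network, $r_0\leq r^*\leq2r_0$. More precisely:
\begin{enumerate}
\item[(i)] Almost every $\bW$ is at positive distance from $\mathcal W_r$ for all $r<r_0$.
\item[(ii)] Let $\ve\in(0,1)$. For almost every $\bF\in\mathcal F_{r_0}$ with $\rho(\bP)\leq\ve$, the linear system $\bL\bZ\bR=\bW$ has a solution $\bZ\in\mathcal F_{r_0}$ for every $\bW$. The HDC \eqref{two} then converges to $\bW\bu$, with width $2r_0$ and spectral radius at most $\ve$.
\item[(iii)] For rational $\bW$ and $\ve$, the threshold $r_0$ and such an HDC can be found in randomized polynomial time.
\item[(iv)] For every $p\geq1$ there is a network with $r_0=p$ and $r^*=2p$.
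\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (i) is Lemma~\ref{dim}. Part (ii) follows from Lemma~\ref{double}, since $J_{\bF}$ is onto for almost every $\bF\in\mathcal F_{r_0}$.

For (iii), try $r=1,\ldots,K$ in turn. Put $n=rE$ and $s=4nKM$. Draw the free entries of $\bF$ independently and uniformly from $\{\ve i/(ns)\mid i=1,\ldots,s\}$, so that $\|\bP\|_\infty\leq\ve$, and test whether $J_{\bF}$ is onto. The test always fails for $r<r_0$. For $r=r_0$, some $KM\times KM$ minor of $\det(\bI-\bP)^2J_{\bF}$ is a nonzero polynomial of degree at most $2nKM$. By the Schwartz--Zippel lemma, the test succeeds with probability at least $1/2$, and repetition makes failure exponentially unlikely. All steps are rational linear algebra of polynomial size.

For (iv), let $K=M=2p$. One relay has all the anchor states and transmits the only channel, which all sensors receive. Sensor $l$ also has the states $u_k$ with $k>l$. The learnable maps are $\bD+\bC\bB$, where $\bD$ is strictly upper triangular and $\bC\bB$ has rank at most $r$. Since $\bI-\bD$ is invertible, learning $\bI$ needs $r\geq2p$.

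Now take $r=p$, and choose $\bB$ and $\bC$ with all $p\times p$ minors nonzero. A matrix $\bY$ orthogonal to the range of $J_{\bF}$ is lower triangular and satisfies $\bC^T\bY=\mathbf 0$ and $\bY\bB^T=\mathbf 0$. Each of its last $p$ columns has at most $p$ nonzero entries, so it vanishes by the first equation. Each row then has at most $p$ nonzero entries, so it vanishes by the second. Hence $r_0\leq p$, and (iv) follows from $2p\leq r^*\leq2r_0$.
\end{IEEEproof}

The lower bound in this theorem allows arbitrarily slow convergence, while the design converges at any prescribed rate. For almost every $\bW$, speed thus costs at most a factor of two in width.

\section{Approximate Learning: Pareto Front}\label{front}
We turn to widths below the threshold. Draw $\bF_1,\bF_2,\ldots$ independently from a probability density on $\mathcal F_r$ that is supported on $\|\bP\|_\infty\leq\ve$. Let $q_i$ be the codimension of the space $\mathcal V_i$ in \eqref{Vj}, and let $\pi_i$ be a linear map onto $\R^{q_i}$ with kernel $\mathcal V_i$. Since the largest rank is attained almost everywhere, with probability one
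\begin{equation}\label{inc}
q_i-q_{i+1}=d_r(\pi_i),\qquad i\geq0.
\end{equation}
Fix such a draw. Lemma~\ref{cover} ties this increment to the ability of $\mathcal W_r$ to approximate the directions that $\mathcal V_i$ still misses.

\subsection{Worst-Case Targets}
For any norm on $\R^{M\times K}$, define
\begin{equation}
\delta_{\max}(r)=\sup_{\|\bW\|\leq1}\ \inf_{\bH\in\mathcal W_r}\|\bH-\bW\|.
\end{equation}
Sensors that always output zero achieve error one.

\begin{theorem}\label{step}
For every network, every norm, and every $\eta\in(0,1)$, if $\delta_{\max}(r)<1-\eta$, then
\begin{equation}
r^*=O\!\left(\frac r\eta\,\log N\,\log\frac{rN}\eta\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $i$ with $q=q_i\geq1$, and give the range of $\pi_i$ the quotient norm. In the coordinates of an Auerbach basis,
\begin{equation}
\|z\|_\infty\leq\|z\|\leq q\|z\|_\infty .
\end{equation}
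Every point of the unit ball is the image of some $\bW$ with $\|\bW\|\leq1$. It is therefore within $1-\eta$ of the set $X=\{z\in\pi_i(\mathcal W_r)\mid\|z\|\leq2\}$.

Let $Y$ be a maximal $\sigma$-separated subset of $X$, with $\sigma=\eta/(2q)$. Every point of $X$ is within $\eta/2$ of $Y$ in the quotient norm. So the balls of radius $1-\eta/2$ centered on $Y$ cover the unit ball. Comparing volumes, and then using Lemma~\ref{cover} with $\beta=2$,
\begin{equation}
e^{\eta q/2}\leq(1-\eta/2)^{-q}\leq|Y|\leq\bigl(440(rE+1)q^2/\eta\bigr)^{2d_r(\pi_i)}.
\end{equation}
Put $\Lambda=\ln(880\,rN^6/\eta)$. As $E,q\leq N^2$, we get $d_r(\pi_i)\geq\eta q_i/(4\Lambda)$. By \eqref{inc},
\begin{equation}
q_j\leq KM\,e^{-\eta j/(4\Lambda)}.
\end{equation}
The integer $q_j$ is therefore zero once $j>4\Lambda\ln(KM)/\eta$. Lemma~\ref{double} then gives $r^*\leq2jr$.
\end{IEEEproof}

On a connected network only widths $r\leq K\leq N$ matter. For fixed $\eta$, the error thus remains at least $1-\eta$ up to a width of order $r_0/\log^2N$, and it is zero from $2r_0$ on. This covers every induced norm, the error measure of \cite{KKM}.

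\subsection{Random Targets}
Let $\bW$ have independent standard normal entries, and define
\begin{equation}
\delta_{\rm avg}(r)=\frac1{KM}\,\mathbb E\inf_{\bH\in\mathcal W_r}\|\bH-\bW\|_F^2 .
\end{equation}
The \emph{least-squares design of order $j$} projects $\bW$ orthogonally onto $\mathcal V_j$ and realizes the projection by Lemma~\ref{double}. It has width $2jr$, and its normalized mean-square error is $q_j/(KM)$.

\begin{theorem}\label{avg}
On every network:
\begin{enumerate}
\item[(i)] The design of order one has error $1-d_r/(KM)$, while $\delta_{\rm avg}(r)\geq1-O\bigl(d_r\log(rN)/(KM)\bigr)$.
\item[(ii)] The design of order $j$ has error at most $\delta_{\rm avg}(r)+O\bigl(\log(rN)/j\bigr)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We claim that for every $i$,
\begin{equation}\label{gauss}
KM\,\delta_{\rm avg}(r)\geq q_i-O\bigl(d_r(\pi_i)\log(rN)\bigr).
\end{equation}
Take $\pi_i$ to be the orthogonal projection onto $\mathcal V_i^\perp$, in orthonormal coordinates. Put $q=q_i$, $g=\pi_i\bW$, and $X=\pi_i(\mathcal W_r)$. The left side of \eqref{gauss} is at least $\mathbb E\operatorname{dist}(g,X)^2$. If $d_r(\pi_i)=0$, then $\pi_i\circ\bH$ is constant, so $X=\{0\}$ and the claim holds.

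Otherwise, let $Y$ be a maximal $(1/q)$-separated set of Euclidean unit vectors in $X$. Every unit vector in $X$ is within Euclidean distance $q^{-1/2}$ of $Y$. As $X$ is closed under scaling,
\begin{equation}
\|g\|_2^2-\operatorname{dist}(g,X)^2=\sup_{z\in X,\ \|z\|_2=1}\langle g,z\rangle^2\leq2\max_{y\in Y}\langle g,y\rangle^2+\frac{2\|g\|_2^2}q .
\end{equation}
Since $\mathbb E\exp(\langle g,y\rangle^2/4)=\sqrt2$, Jensen's inequality bounds the expected maximum by $4\ln(\sqrt2|Y|)$. Lemma~\ref{cover} gives $\ln|Y|=O(d_r(\pi_i)\log(rN))$, which proves \eqref{gauss}.

Part (i) is the case $i=0$ of \eqref{inc} and \eqref{gauss}. For (ii), by \eqref{inc} some $i<j$ has $d_r(\pi_i)\leq KM/j$, and $q_j\leq q_i$.
\end{IEEEproof}

\subsection{Performance versus Number of Rounds}
For $T\geq1$, the \emph{unfolded network} has nodes $(v,t)$ for $0\leq t\leq T$. A channel $e$ with transmitter $v$ gives channels $(e,t)$ for $1\leq t\leq T$. Channel $(e,t)$ is transmitted by $(v,t-1)$, and it is received by every $(v',t')$ such that $v'$ receives $e$ and $t'\geq t$. An anchor state available at a node is available at all its copies. The sensors are the copies at time $T$ of the original sensors. Let $T_0$ be the least $T$ for which the unfolded network has $d_1=KM$.

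\begin{corollary}\label{rounds}
On every connected network, $r_0\leq T_0\leq T^*\leq2T_0$. Almost no $\bW$ can be computed in fewer than $T_0$ rounds. For any rational $\bW$, an algorithm with $2T_0$ rounds can be found in randomized polynomial time. Theorems~\ref{step} and~\ref{avg}(ii) hold with rounds in place of width.
\end{corollary}
\begin{IEEEproof}
The unfolded network is acyclic. Its maps of width one are exactly the maps of $T$-round algorithms. Its maps of width $k$ can be computed in $kT$ rounds, by sending each message one entry at a time. Apply Lemmas~\ref{dim} and~\ref{double}, the test in Theorem~\ref{exact}(iii), and Theorems~\ref{step} and~\ref{avg} to this network, which has $N(T+1)$ nodes, with $r=1$. Only $T\leq KN$ needs to be considered, so the sizes are polynomial in $N$.

A $T$-round algorithm is also an HDC of width $T$ on the original network, with nilpotent $\bP$: coordinate $t$ of a channel carries the message of round $t$. The maps computable in $T_0$ rounds contain an open set, so Lemma~\ref{dim} gives $r_0\leq T_0$.
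\end{IEEEproof}

The lower bound $T_0$ for exact computation extends to differentiable non-linear node functions. Differentiating such an algorithm at one input gives a linear algorithm for the same $\bW$.

The doubling also applies to the memoryless iterations of \cite{KPM}. Suppose that the products $\mathbf A_T\cdots\mathbf A_1$ of graph-sparse matrices fill a set of positive measure. Then the derivative of the product is onto for almost all real $\mathbf A_t$. Starting from $(\bu,\mathbf 0)$, the iteration
\begin{equation}
(\bx',\bx'')\leftarrow(\mathbf A_t\bx',\ \mathbf A_t\bx''+\bZ_t\bx')
\end{equation}
evaluates this derivative. With two scalars per node, it computes \emph{every} real matrix in $T$ steps, and the graph-sparse matrices $\bZ_t$ solve a linear system.

\section{The Optimal Width of an Undirected Network}\label{undir}
The rank test locates $r^*$ within a factor of two, but it does not show which features of the graph are responsible. We now prove that the two obstructions in Definition~\ref{phi} are the only ones, up to logarithms.

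\begin{theorem}\label{law}
Consider an undirected point-to-point network.
\begin{enumerate}
\item[(i)] We have $\Phi\leq r_0\leq r^*=O(\Phi\log^3N)$. The upper bound is attained with $\bP$ nilpotent and with every weight equal to $0$, $1$, or an entry of $\bW$.
\item[(ii)] If every node is both an anchor and a sensor, and the maximum degree is $\Delta$, then $\Phi\leq T_0\leq T^*=O(\Delta\Phi\log^4N)$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{pf}. We assign each product $w_{lk}u_k$ to a node that will compute it. The \emph{group} of anchor $k$ consists of $k$ and the nodes that use $u_k$. The \emph{group} of sensor $l$ consists of $l$ and the nodes that compute its terms. A set $S$ \emph{splits} a group if the group meets both $S$ and $V\setminus S$.

\begin{lem}\label{assign}
For every tree $\mathcal T$ with leaf set $V$, there is an assignment such that each set $S$ cut off by an edge of $\mathcal T$ splits at most $43\,\Phi\,\partial(S)$ groups.
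\end{lem}

To prove this lemma, we first decide how many products each node computes, and then which ones.

\subsection{Allocation of the Load}
Lemma~\ref{assign} and Definition~\ref{phi} are symmetric in anchors and sensors, so assume $K\leq M$. If $K=1$, each sensor computes its own term, and only one group can be split. So let $K\geq2$.

Root $\mathcal T$ at a centroid for the anchors, that is, a vertex whose removal leaves at most $K/2$ anchors in each component. After subdividing an edge if necessary, the root is not a leaf. Call the set of leaves below a vertex a \emph{cluster}, and put $c(S)=\Phi\partial(S)$. Every cluster $S\neq V$ satisfies $c(S)\geq1$ and
\begin{equation}\label{ab}
\min\{b(S),K/2\}\leq c(S),\qquad a(S)\leq c(S).
\end{equation}
The first inequality is \eqref{cut} for $V\setminus S$, as $a(V\setminus S)\geq K/2$. The second is \eqref{cut} for $S$ when $b(V\setminus S)\geq K/2$. Otherwise $b(S)\geq K/2$, and the first inequality gives $c(S)\geq K/2\geq a(S)$.

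Define $\underline\mu(V)=\overline\mu(V)=KM$ and, for the other clusters,
\begin{equation}
\underline\mu(S)=K\max\{0,\,b(S)-c(S)\},\qquad
\overline\mu(S)=\min\{K,2c(S)\}\,\bigl(b(S)+c(S)\bigr).
\end{equation}

\begin{lem}\label{load}
There are real loads $\mu(v)\geq0$, $v\in V$, whose sum $\mu(S)$ over each cluster satisfies $\underline\mu(S)\leq\mu(S)\leq\overline\mu(S)$.
\end{lem}
\begin{IEEEproof}
We first show that whenever a cluster $S$ is partitioned into clusters $S_i$, possibly just one,
\begin{equation}\label{lu}
\underline\mu(S)\leq\sum_i\overline\mu(S_i),\qquad\sum_i\underline\mu(S_i)\leq\overline\mu(S).
\end{equation}
Both are trivial for the one-part partition of $V$, so assume that no $S_i$ equals $V$. By \eqref{ab}, the term of $S_i$ in \eqref{part} is at most $\overline\mu(S_i)$. This proves the first inequality for $S=V$. For $S\neq V$, add the part $V\setminus S$ to obtain
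\begin{equation}
KM\leq\sum_i\overline\mu(S_i)+K\bigl(M-b(S)+c(S)\bigr),
\end{equation}
which again proves it.

The second inequality is clear if $S=V$ or if its left side is zero. Otherwise, $b(S_i)>c(S_i)$ for some $i$. Then \eqref{ab} gives $c(S_i)\geq K/2$, hence $b(S)>K/2$, and hence $c(S)\geq K/2$. So $\overline\mu(S)\geq Kb(S)\geq\sum_i\underline\mu(S_i)$.

Now proceed from the leaves upward. For a leaf, let $I(S)=[\underline\mu(S),\overline\mu(S)]$. For any other cluster, let $I(S)$ be the intersection of $[\underline\mu(S),\overline\mu(S)]$ with the sum of its children's intervals. By induction, that sum is a nonempty interval. Its left endpoint is $\sum_i\underline\mu(S_i)$ for some partition of $S$ into clusters, and its right endpoint is $\sum_i\overline\mu(S_i')$ for another. By \eqref{lu}, $I(S)$ is nonempty. Finally, distribute the value $KM\in I(V)$ downward through these intervals.
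\end{IEEEproof}

Call a cluster $S\neq V$ \emph{thin} if $c(S)<K/2$, and \emph{thick} otherwise. By \eqref{ab} and Lemma~\ref{load},
\begin{align}
b(S)\leq c(S),\qquad\mu(S)&\leq4c(S)^2&&\text{if $S$ is thin},\label{thin}\\
|\mu(S)/K-b(S)|&\leq c(S)&&\text{if $S$ is thick}.\label{thick}
\end{align}
A thin cluster can therefore handle its load if that load comes in nearly square pieces of $\bW$. A thick cluster can receive all anchor states, and its load roughly matches the needs of its own sensors.

\subsection{Proof of Lemma~\ref{assign}}
\begin{IEEEproof}
We use $M$ \emph{slots}, to be matched with the sensors at the end. Represent the product of slot $i$ and anchor $k$ by the point $(i-\frac12,k-\frac12)$ in $[0,M)\times[0,K)$. Cut this rectangle into $\lfloor M/K\rfloor$ consecutive \emph{blocks} of equal size $h\times K$, so that $K\leq h<2K$.

We order the points by the standard Z-order curve. Assign to the blocks consecutive intervals of length $hK$ in $[0,KM)$. Recursively quarter each rectangle and its interval, in a fixed order, with all sets half-open. Each point then receives a parameter in $[0,KM)$. It lies in a rectangle of the subdivision exactly when its parameter lies in the corresponding interval, whose length is the area of the rectangle.

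List the nodes in depth-first order of $\mathcal T$, and give them consecutive half-open intervals of lengths $\mu(v)$. Assign each product to the node whose interval contains its parameter. A cluster $S$ then owns a single interval of length $\mu(S)$. For each slot, choose as its \emph{representative} one node that holds a product of that slot. Let $s(S)$ be the number of slots represented in $S$. Say that $S$ splits a slot if it holds some but not all of that slot's products. Write $c=c(S)$.

\emph{Thin clusters.} Since $4c^2<hK$, some level of the subdivision has rectangles of area in $[4c^2,16c^2)$. By \eqref{thin}, the products held by $S$ lie in two of these rectangles. Their aspect ratio is below two, so their sides are shorter than $6c$. Thus $S$ holds products of at most $2(6c+1)\leq14c$ anchors and at most $14c$ slots. It splits at most $a(S)+14c\leq15c$ anchor groups and at most $14c$ slots. Also $|s(S)-b(S)|\leq14c$.

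\emph{Thick clusters.} There are only $K\leq2c$ anchor groups. The interval of $S$ covers a run of whole blocks and parts of at most two others. Each block contains at most $2K$ slots, so at most $4K\leq8c$ slots are split. The total width of the whole blocks is between $\mu(S)/K-4K$ and $\mu(S)/K$, and it differs from their number of slots by at most one. Hence $|s(S)-\mu(S)/K|\leq4K+1\leq9c$. By \eqref{thick}, $|s(S)-b(S)|\leq10c$.

\emph{Matching.} Go upward in $\mathcal T$. In each cluster, match as many of the still unmatched sensors as possible with unmatched slots represented there. Everything is matched at the root. Exactly $|s(S)-b(S)|$ sensors are separated by $S$ from the representatives of their slots. A sensor group is split only if its slot is split or such a separation occurs. The total number of split groups is therefore at most $15c+14c+14c=43c$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{law}}\label{pf}
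\begin{IEEEproof}
The lower bounds are Lemmas~\ref{dim} and~\ref{nec} and Corollary~\ref{rounds}. For the upper bounds, apply Lemma~\ref{assign} to the tree of Lemma~\ref{route}. List each group in a depth-first order of that tree. Every split of the tree has one side that is an interval in this order.

(i) Pair the consecutive members of each group. An interval separates at most two pairs of a group that it splits, and no pair of any other group. So Lemma~\ref{route}(i) applies with $\lambda=86\Phi$. The union of a group's paths contains a tree that spans the group, and each edge lies in $O(\Phi\log^3N)$ of these trees. On each edge, give every tree that uses it a coordinate of its own.

Copy $u_k$ outward along the tree of anchor $k$. In the tree of sensor $l$, let each node send toward $l$ the sum of its children's messages and of the terms $w_{lk}u_k$ assigned to it. Sensor $l$ outputs the corresponding sum. The dependence among messages is acyclic, so $\bP$ is nilpotent, and the output is $\bW\bu$.

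(ii) Let a group be $v_0,v_1,\ldots$ in order. Phase $j$, for $0\leq j<\lceil\log_2N\rceil$, consists of those pairs $(v_{i2^{j+1}},v_{i2^{j+1}+2^j})$ whose members exist. Running the phases with $j$ decreasing sends a number from $v_0$ to the whole group. Running them with $j$ increasing collects a sum at $v_0$. One more phase connects $v_0$ to the group's anchor or sensor. We serve all anchor groups together, and then all sensor groups together, in $O(\log N)$ phases.

Within a phase, the pairs of one group span disjoint ranges of indices. An interval therefore separates at most two of them, and none unless it splits the group. Moreover, \eqref{cut} now reads $\Phi\partial(S)\geq\min(|S|,N-|S|)$. By Lemma~\ref{route}(ii) with $\lambda=86\Phi$, each phase takes $O(\Delta\Phi\log^3N)$ rounds.
\end{IEEEproof}

\subsection{A Square-Root Law}
\begin{corollary}\label{sqrt}
Consider an undirected point-to-point network of maximum degree $\Delta$ in which every node is both an anchor and a sensor. Then $\Phi\geq(\sqrt N-1)/\Delta$. If also $\partial(S)\geq\gamma\sqrt{|S|}$ whenever $|S|\leq N/2$, for some $\gamma>0$, then $\Phi\leq\lceil\sqrt N/\gamma\rceil$.
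\end{corollary}
\begin{IEEEproof}
The partition into single nodes gives $N(1+\Phi\Delta)^2\geq N^2$. For the upper bound, let $r=\lceil\sqrt N/\gamma\rceil$ and $m=\min(|S|,N-|S|)$. Then $r\partial(S)\geq\sqrt{Nm}\geq m$, which is \eqref{cut}. The term of $S$ in \eqref{part} is at least $N|S|$ if $|S|\leq N/2$, and it equals $N^2$ otherwise. The terms therefore sum to at least $N^2$.
\end{IEEEproof}

For fixed $\Delta$ and $\gamma$, both $r^*$ and $T^*$ are thus $\sqrt N$ up to polylogarithmic factors. This covers square grids and bounded-degree expanders. On an expander, the cut-set bound is constant and the diameter is logarithmic, yet for almost every $\bW$ the network is essentially no faster than a grid. By comparison, letting every node recover all the data takes at least $(N-1)/\Delta$ rounds.

\section{Conclusions}\label{conc}
Once the message width is a design variable, learning in HDC has a tractable and nearly optimal solution. Random weights and one linear system give every map on every connected network. For almost every map, the width or the number of rounds is within a factor of two of the optimum. Worst-case approximation saves at most polylogarithmic factors. On undirected point-to-point networks, the cost in width is governed by cuts and by a quadratic partition bound.

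The lower bounds concern almost every map, the worst map, or a random map. A structured map, such as the average, can be far cheaper. The coupling $\bZ$ may have large entries, and we make no claim about sensitivity to noise. We do not know whether the logarithmic factors in Theorems~\ref{step} and~\ref{law} are necessary. In particular, we leave open whether $r^*=O(\Phi)$.

\appendices
\section{Proof of Lemma~\ref{cover}}
We use Warren's theorem \cite{Warren} in the form given in \cite{GJ}: a list of $m$ real polynomials of degree at most $k$ in $\ell\leq m$ variables takes at most $(8ekm/\ell)^\ell$ sign patterns in $\{-1,0,1\}^m$. To apply it, we reduce the number of variables to $2d$, where $d=d_r(\pi)$.

\begin{IEEEproof}
Put $\nu=rE+1$. By Cramer's rule, $\pi\circ\bH=(g_1,\ldots,g_q)/f$, where $f=\det(\bI-\bP)$ and all the polynomials have degree at most $\nu$. If $d=0$, this map is constant and $|Y|\leq1$. So let $1\leq d\leq q$.

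Allow complex weights, and let $X\subseteq\mathbb C^q$ be the Zariski closure of the image. It is irreducible, and its dimension is the generic Jacobian rank $d$. Choose a complex affine subspace $A$ of weights, of dimension $d$, on which the derivative has rank $d$ at some point. The image of $A\setminus\{f=0\}$ is a constructible subset of $X$ of dimension $d$. It therefore contains a nonempty Zariski open subset of $X$, and such a subset is dense in $X$ in the Euclidean topology \cite{Mumford}.

Identify $A$ with $\R^{2d}$ and take real parts. It follows that every point of $Y$ is a limit of values of the real rational map
\begin{equation}
\psi=\bigl(\operatorname{Re}(g_1\bar f),\ldots,\operatorname{Re}(g_q\bar f)\bigr)/|f|^2 .
\end{equation}
Consider the polynomials $\operatorname{Re}(g_i\bar f)-\tau|f|^2$ on $\R^{2d}$, where $1\le i\leq q$ and $\tau$ ranges over the multiples of $\sigma/2$ in $[-\beta,\beta]$. They have degree at most $2\nu$, and their number $m$ satisfies $2d\leq5q\leq m\leq5q\beta/\sigma$.

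For any two points of the finite set $Y$, some $\tau$ lies strictly between their $i$th coordinates for some $i$. This remains true when the points are replaced by sufficiently close values of $\psi$. The polynomials therefore take at least $|Y|$ sign patterns, and
\begin{equation}
|Y|\leq(8e\nu m/d)^{2d}\leq(110\,\nu q\beta/\sigma)^{2d}.
\end{equation}
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{KKM} U.~A. Khan, S.~Kar, and J.~M.~F. Moura, ``Higher dimensional consensus: Learning in large-scale networks,'' arXiv:0904.1840, 2009.
\bibitem{SH} S.~Sundaram and C.~N. Hadjicostis, ``Distributed function calculation and consensus using linear iterative strategies,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, 2008.
\bibitem{CE} Z.~Costello and M.~Egerstedt, ``From global linear computations to local interaction rules,'' arXiv:1311.5959, 2013.
\bibitem{SMR} S.~Segarra, A.~G. Marques, and A.~Ribeiro, ``Optimal graph-filter design and applications to distributed linear network operators,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
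\bibitem{CIL} M.~Coutino, E.~Isufi, and G.~Leus, ``Advances in distributed graph filtering,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{KPM} S.~Kar, M.~P\"uschel, and J.~M.~F. Moura, ``Finite-time in-network computation of linear transforms,'' arXiv:2104.01502, 2021.
\bibitem{LH} A.~Legat and J.~M. Hendrickx, ``Path-based conditions for local network identifiability,'' in \emph{Proc. IEEE CDC}, 2021.
\bibitem{KM} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.
\bibitem{BT} G.~Blekherman and Z.~Teitler, ``On maximum, typical and generic ranks,'' \emph{Math. Ann.}, vol.~362, 2015.
\bibitem{Warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{AFKZ} R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger, ``Linear codes, target function classes, and network computing capacity,'' arXiv:1101.0085, 2011.
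\bibitem{HKB} X.~Hu, P.~Koutris, and S.~Blanas, ``Algorithms for a topology-aware massively parallel computation model,'' arXiv:2009.11463, 2020.
\bibitem{Racke} H.~R\"acke, ``Minimizing congestion in general networks,'' in \emph{Proc. IEEE FOCS}, 2002.
\bibitem{HHR} C.~Harrelson, K.~Hildrum, and S.~Rao, ``A polynomial-time tree decomposition to minimize congestion,'' in \emph{Proc. ACM SPAA}, 2003.
\bibitem{RT} P.~Raghavan and C.~D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol.~7, 1987.
\bibitem{KS} P.~Kolman and C.~Scheideler, ``Improved bounds for the unsplittable flow problem,'' \emph{J. Algorithms}, vol.~61, 2006.
\bibitem{LMR} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao, ``Packet routing and job-shop scheduling in $O$(congestion + dilation) steps,'' \emph{Combinatorica}, vol.~14, 1994.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol.~18, 1995.
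\bibitem{Mumford} D.~Mumford, \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.
\end{thebibliography}
\end{document}
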